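# Approximation of MIN SET COVER by block greedy steps and interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time needed to approximate unweighted MIN SET COVER, with $n$ elements and $m$ sets, within an integer ratio $q\ge2$. The classical tradeoff is $O^*(2^{O(ne^{-q})})$. With $d=m+n$ and $N=\max\{4,\lceil de^{-q}\rceil\}$, we obtain deterministic time $O^*(2^{O(N(\log\log N)^2/(\log N)^{1/3})})$ for every $q$. When $m$ is polynomial in $n$ and $r\le n^{1-\varepsilon}$ is large enough, the ratio reachable in time $O^*(2^{n/r})$ drops from $1+\ln r$ to $\ln r-\frac13\ln\ln r+O(\ln\ln\ln r)$. Using a recent theorem of Gaspers, we also reach every fixed ratio $q\ge3$ in randomized time $2^{O(d/\sqrt{\log d})}$.

## 1 Introduction

An instance of MIN SET COVER is a ground set $C$ of $n$ elements together with a family $\mathcal S$ of $m$ subsets whose union is $C$. One looks for a smallest subfamily with the same union. We write $\mathrm{opt}$ for its size and put $d=m+n$.

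In polynomial time, the greedy algorithm guarantees ratio $\ln n-\ln\ln n+O(1)$ ([14]), and ratio $(1-\varepsilon)\ln n$ is **NP**-hard to achieve ([7], after [8]). Bourgeois, Escoffier and Paschos [3] asked what smaller ratios cost. Their main result (Proposition 1 there) is a $q$-approximation in time $O^*(\alpha_q^{\,d})$, where $\ln\alpha_q=\Theta(e^{-q})$; for instance, $\alpha_7\approx1.0007$. They also reach time $O^*(2^{O(ne^{-q})})$ by interrupting the greedy algorithm and solving the rest exactly. Cygan, Kowalik and Wykurz [6] obtained this for weighted instances, in the form of ratio $1+\ln r$ in time $O^*(2^{n/r})$. We call this bound the *greedy tradeoff*.

Exact computation changed in October 2026, when OpenAI [13] and Anthropic [1] gave subexponential algorithms for 3-SAT. Subexponential algorithms for set covers and dominating sets followed ([11]). In particular, Lemmas 3.2, 3.3 and 4.2 of [5] together solve MIN SET COVER in time $2^{O(d\log\log d/\sqrt{\log d})}$. Time $O^*(2^{o(n)})$ was obtained by Koana, Kumabe and Nederlof [10] for sets of size $o(\sqrt{\log n})$, and by Chen, Mao and Zhang [4] for sets of size $o(\log n)$. We know no such algorithm for polynomially many sets of size $\Theta(\log n)$.

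These exact methods can be run after the greedy phase, and they save an unbounded factor in the exponent when the residual instance has almost linearly many sets. This does not cover $q=\Theta(\log d)$, even if $m=n$, nor $m=n^2$, even if $q$ is a constant. So the following question remains: *can the exponent of the greedy tradeoff be divided by an unbounded factor in these cases too?*

We show that it can. Our main result is Proposition 3. Table 1 lists its consequences, together with the result of Section 3. Another consequence is a polynomial-time ratio $\ln n-\ln\ln n-(\frac13-o(1))\ln\ln\ln n$ for polynomially many sets.

| Setting | Best exponent known to us | This paper |
|---|---|---|
| $q=\lceil\gamma\ln d\rceil$, fixed $0<\gamma<1$ | $d^{1-\gamma}$ | $d^{1-\gamma}(\log\log d)^2/(\log d)^{1/3}$ |
| $m=n^{O(1)}$, $2\le q\le(1-\varepsilon)\ln n$ | $ne^{-q}$ | $ne^{-q}(\log q)^2/q^{1/3}$ |
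| fixed $q\ge3$ | $d\log\log d/\sqrt{\log d}$ | $d/\sqrt{\log d}$ (randomized, uses [9]) |

Table 1: Exponent of the running time for ratio $q$, up to constant factors.

The idea is to spend exponential time in the greedy phase as well. We choose many sets at once, as in the multi-step greedy heuristic of [12]. This yields a second-order gain per step, the same kind of term that drives the analysis in [14]. If the optimum is small, the gains add up and few elements survive. If it is large, a few more choices make all residual sets small, and the new exact methods apply. With polynomially many sets, these two cases cover all values of the optimum.

The exact algorithms of Sections 2.1 and 2.2 are quantitative forms of results of [4], and we claim no novelty for them. They rest on the interpolation method of [13], as described in [4, 9], and on the canonical covers of [4]. We prove them in full, so Section 2 depends on none of these preprints.

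The results have limits. The hidden constants are large and the space is exponential. We gain nothing over the greedy tradeoff when $\log(m/n)=\Omega(q\log n)$, and nothing over exact computation in terms of $d$ when $q\le2$.

Throughout, $\log$ is binary and $O^*$ hides factors polynomial in the input size. Hidden constants are absolute unless stated otherwise. Dynamic programming over subsets solves MIN SET COVER in time $O^*(2^n)$. We often use
$$\sum_{i\le r}\binom xi\le\binom{x+r}r\le\bigl(e(1+x/r)\bigr)^r,\tag{1}$$
whose right-hand side increases with $r$.

Section 2 presents the deterministic algorithm, Section 3 the randomized one, and Section 4 the consequences for MIN DOMINATING SET.

## 2 Deterministic approximation

In this section $h$ is a positive integer, $\omega=2^h$ is the factor to be saved in the exponent, and $t=\omega h$. Since $\log t\le2h$, the right-hand side of (1) is $2^{O(x/\omega)}$ whenever $r\le3x/t$.

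### 2.1 Exact solution with few small sets

Let $\nu,\mu,\Delta$ be positive integers. Consider an instance with at most $\nu$ elements and at most $\mu\nu$ sets, each of size at most $\Delta$. We assume
$$\omega^2h^3\log(\omega\Delta\mu)\le c_1\log\nu,\tag{2}$$
where $c_1>0$ is a sufficiently small absolute constant.

An *incidence* is a pair $(u,S)$ with $u\in S\in\mathcal S$. Take one indeterminate $x_u$ for each element, and one more indeterminate $y$. A *system* $\ell$ assigns to each incidence a linear form $\ell_{u,S}$ in the $x$'s. Writing $x^X=\prod_{u\in X}x_u$, and using brackets for coefficients, set
$$Z(\ell)=[x^C]\prod_{S\in\mathcal S}\Bigl(1+y\prod_{u\in S}(1+\ell_{u,S})\Bigr).\tag{3}$$
For the *standard system* $\ell_{u,S}=x_u$, we have
$$Z(\ell)=\sum_{\mathcal S'\subseteq\mathcal S}y^{|\mathcal S'|}\prod_{u\in C}\bigl|\{S\in\mathcal S':u\in S\}\bigr|,$$
so the lowest power of $y$ that occurs is $y^{\mathrm{opt}}$.

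The *column* of $u$ in a system is the vector of the coefficients of $x_u$ in all the forms. Since (3) extracts a monomial of degree one in $x_u$, the value $Z(\ell)$ is linear in each column.

Call a system *$(r,z)$-split* if there are

- partitions $C=\bigcup_iC_i$ and $\mathcal S=\bigcup_i\mathcal S_i$, possibly with empty parts, such that $|C_i|\le r$, and
- at most $z$ linear forms, called *shared*,

such that for $S\in\mathcal S_i$ each $\ell_{u,S}$ is a linear combination of the shared forms and the variables of $C_i$.

**Lemma 1.** *Let $\ell$ be an $(r,z)$-split system over a commutative $\mathbb Q$-algebra containing $y$, given together with its splitting. Then $Z(\ell)$ can be computed with $O^*\bigl(4^r\binom{\nu+z}z^4\bigr)$ operations in this algebra.*

*Proof.* Let the shared forms be $\sigma_l=\sum_u\sigma_{l,u}x_u$, for $l\le z$. Replace each $\sigma_l$ by a new indeterminate $w_l$. The product in (3) becomes $\prod_i\Phi_i$, where $\Phi_i$ collects the sets of $\mathcal S_i$ and involves only $w$ and the variables of $C_i$.

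We compute modulo all the $x_u^2$. For new indeterminates $\zeta_l$, in multi-index notation,
$$\sum_\alpha\frac{\zeta^\alpha\sigma^\alpha}{\alpha!}=\exp\Bigl(\sum_l\zeta_l\sigma_l\Bigr)=\prod_{u\in C}\Bigl(1+x_u\sum_l\sigma_{l,u}\zeta_l\Bigr).$$
Thus $\sigma^\alpha$ is $\alpha!$ times the coefficient of $\zeta^\alpha$ in the last product, and it vanishes if $|\alpha|>\nu$. Substituting $\sigma^\alpha$ back for $w^\alpha$ gives
$$Z(\ell)=\sum_{|\alpha|\le\nu}\alpha!\,[w^\alpha\zeta^\alpha]\prod_iH_i,\qquad H_i=[x^{C_i}]\;\Phi_i\prod_{u\in C_i}\Bigl(1+x_u\sum_l\sigma_{l,u}\zeta_l\Bigr).$$
We may discard all terms of degree above $\nu$ in $w$ or in $\zeta$. Computing the $H_i$ and their product then takes polynomially many sums and products of polynomials with at most $2^r\binom{\nu+z}z^2$ monomials. ∎

The standard system need not be split, but it lies on a curve of low degree through many split systems. Put
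$$f=\Delta\mu t,\qquad R=\lceil2t\ln(6\Delta ft)\rceil,\qquad Q=tR,\qquad D=\omega^Q.$$
Then $\log D^2=2htR=O(\omega^2h^3\log(\omega\Delta\mu))$. We choose $c_1$ so that (2) implies $D^2\le\nu$.

**Lemma 2.** *In time polynomial in $\nu$ and the input size, one can construct a system $\ell(T)$, whose coefficients are rational polynomials in $T$ of degree at most $R$, such that $\ell(0)$ is standard and $\ell(1),\dots,\ell(Q)$ are $(2\nu/\omega,\lfloor2\nu/t\rfloor)$-split. The splittings are constructed too.*

*Proof.* Call an element *heavy* if it lies in more than $f$ sets. There are at most $\Delta\mu\nu/f=\nu/t$ heavy elements. For each of them we keep $\ell_{u,S}(T)=x_u$ and declare $x_u$ shared. From now on we consider only the incidences of the other elements.

*Labels.* Let $\mathbb L=(\mathbb F_2^h)^Q$, a group of order $D$. Give every element a label $\lambda(u)\in\mathbb L$, using each label at most $\lceil\nu/D\rceil\le2\nu/D$ times. The elements with a given label have at most $2f\nu/D$ incidences.

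Now label the sets one by one. A pair $(a,a')\in\mathbb L^2$ is *crowded* if more than $2\Delta f\nu/D^2$ incidences already have $(\lambda(u),\lambda(S))=(a,a')$. For each $a$, fewer than $D/\Delta$ pairs $(a,a')$ are crowded. Hence the next set can be given a label that forms no crowded pair with the label of any of its elements. In the end, every pair carries at most
$$2\Delta f\nu/D^2+\Delta\le3\Delta f\nu/D^2$$
incidences.

The *shift* of $(u,S)$ is $\lambda(u)+\lambda(S)$. Partition the incidences of each shift into *layers*, so that within a layer the element labels are distinct. At most $3\Delta f\nu/D^2$ layers per shift suffice, hence at most $3\Delta f\nu/D$ in all.

*Deforming a translation.* Fix a shift $\delta=(\delta_1,\dots,\delta_Q)$ and let $J=\{i:\delta_i\ne0\}$. For $i\in J$, let $X_i$ be the $D\times D$ permutation matrix that adds $\delta_i$ to coordinate $i$ of a label. Then $X=\prod_{i\in J}X_i$ is the translation by $\delta$.

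The characters of $\mathbb L$ form a common eigenbasis of the $X_i$. For a uniformly random character, the eigenvalues $\xi_i$, $i\in J$, are independent uniform signs. If their sum is $s$, the eigenvalue of $X$ is $(-1)^{(|J|-s)/2}$.

Let $P$ be a polynomial of degree at most $R$ that takes this value at each of the at most $R+1$ integers $s\equiv|J|\pmod2$ with $|s|\le R$. The matrix $K=X-P(\sum_{i\in J}X_i)$ annihilates every character with $|s|\le R$. By Hoeffding's inequality,
$$\operatorname{rank}K\le2De^{-R^2/(2Q)}=2De^{-R/(2t)}\le\frac D{3\Delta ft}.\tag{4}$$
Define
$$X(T)=P\Bigl(\sum_{i\in J}(1-T/i)X_i\Bigr)+K.$$
Its entries have degree at most $R$, and $X(0)=X$. For $1\le j\le Q$, the matrix $X(j)-K$ is a polynomial in the $X_i$ with $i\neq j$. So its entry $(a',a)$ is zero unless $a'_j=a_j$.

*The forms.* For a layer of shift $\delta$, define a vector $\mathbf x$ indexed by $\mathbb L$. Its entry $\lambda(u)$ is $x_u$ for each incidence $(u,S)$ of the layer, and its other entries are zero. For these incidences put
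$$\ell_{u,S}(T)=\bigl(X(T)\,\mathbf x\bigr)_{\lambda(S)}.$$
Then $\ell_{u,S}(0)=\mathbf x_{\lambda(S)+\delta}=x_u$. Declare shared a basis of the span of the entries of $K\mathbf x$. By (4), all the layers together contribute at most $\nu/t$ shared forms.

At $T=j$, partition both the elements and the sets according to coordinate $j$ of their labels. Each part has at most $(D/\omega)(2\nu/D)=2\nu/\omega$ elements. By the property of $X(j)-K$, each form uses only shared forms and variables from the part of its set. ∎

Let $A_u(T)$ be the column of $u$ in $\ell(T)$, and let $F(T)=Z(\ell(T))$. Algorithm `Interpolate` works as follows, with $p=\lfloor\nu/t\rfloor$:

1. for each $j\in\{1,\dots,Q\}$, write $A_u(j+\epsilon)=A_u(j)+\epsilon B_{u,j}(\epsilon)$, where $\epsilon$ is an indeterminate;
2. for each such $j$ and each $U\subseteq C$ with $|U|\le p$, let $\ell^{j,U}$ be the system with columns $B_{u,j}(\epsilon)$ for $u\in U$ and $A_u(j)$ for $u\notin U$; compute $Z(\ell^{j,U})$ in $\mathbb Q[y,\epsilon]/(\epsilon^{p+1})$ by Lemma 1;
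3. recover $F$ from the congruences
$$F(j+\epsilon)\equiv\sum_{|U|\le p}\epsilon^{|U|}Z(\ell^{j,U})\pmod{\epsilon^{p+1}},\tag{5}$$
and return the lowest exponent of $y$ in $F(0)$.

**Proposition 1.** *Under (2), `Interpolate` computes $\mathrm{opt}$ in time $O^*(2^{O(\nu/\omega)})$. An optimal cover can be found within the same bound.*

*Proof.* Linearity in each column gives (5), and also shows that $F$ has degree at most $\nu R$ in $T$. Since $Q(p+1)>Q\nu/t=\nu R$, Hermite interpolation recovers $F$.

The system $\ell^{j,U}$ differs from $\ell(j)$ only by combinations of the $x_u$ with $u\in U$. Sharing these variables as well makes it $(2\nu/\omega,\lfloor3\nu/t\rfloor)$-split. By (1), there are $2^{O(\nu/\omega)}$ sets $U$, and Lemma 1 handles each with $O^*(2^{O(\nu/\omega)})$ operations. Factors polynomial in $\nu$ are absorbed, since $\omega\le D\le\sqrt\nu$.

Each operation takes polynomial time. Indeed, the degree in $y$ is at most the number of sets, and the rationals produced by Lemma 2 have a common denominator of polynomial length. The numbers met afterwards are coefficients of expressions of polynomial size in these rationals, or sums of $2^{O(\nu)}$ such coefficients multiplied by factorials $\alpha!\le\nu!$.

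To find a cover, examine the sets in turn and delete each one whose deletion leaves the optimum unchanged (an infeasible instance gives $F(0)=0$). The survivors form an optimal cover. ∎

### 2.2 Exact solution with arbitrarily many small sets

We now drop the bound on the number of sets. The instance has at most $\nu$ elements and sets of size at most $\Delta$, and we assume
$$\omega^2h^4\Delta\le c_2\log\nu\tag{6}$$
for a sufficiently small absolute constant $0<c_2\le1$.

Following [4], give the $i$-th set the cost $2^m+2^{i-1}$. Distinct subfamilies have distinct costs, and smaller subfamilies are cheaper. Let $\mathcal C(X)$ be the cheapest subfamily covering $X\subseteq C$, so that $\mathcal C(C)$ is an optimal cover.

Put $p=\lfloor\nu/(t\Delta)\rfloor$ and $\mu=(7t)^\Delta$. By (6), $p\ge1$, and hence $\nu/(2t)\le\Delta p\le\nu/t$. Algorithm `Sparsify` is the following:

1. compute $\mathcal C(X)$ for all $X$ with $|X|\le\Delta p$, and return $\mathcal C(C)$ if $C$ is one of them;
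2. let $\mathcal H$ be the set of those computed subfamilies that have exactly $p$ sets, and let $\eta(\mathcal P)$ be the number of members of $\mathcal H$ containing $\mathcal P$;
3. for every $\mathcal P$ contained in a member of $\mathcal H$, form
$$\mathcal S_{\mathcal P}=\{S\in\mathcal S:\eta(\mathcal P\cup\{S\})\ge\eta(\mathcal P)/\mu\},$$
and, if it covers $C$, solve $(C,\mathcal S_{\mathcal P})$ by Proposition 1;
4. return the smallest cover found.

**Proposition 2.** *Under (6), `Sparsify` finds an optimal cover in time $O^*(2^{O(\nu/\omega)})$.*

*Proof.* By (1) and $t\ge2$, the number $V$ of subsets in step 1 satisfies
$$V\le(e(1+2t))^{\Delta p}\le\mu^p=2^{O(\nu/\omega)}.$$
Step 1 is done by dynamic programming: try every set through one fixed element of $X$. Step 3 considers at most $2^pV$ subfamilies $\mathcal P$. For each of them, $\sum_S\eta(\mathcal P\cup\{S\})=p\,\eta(\mathcal P)$, so $|\mathcal S_{\mathcal P}|\le p\mu\le\mu\nu$. As $\log(\omega\Delta\mu)=O(h\Delta)$, condition (6) implies (2) when $c_2$ is small enough. This proves the time bound.

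Suppose step 1 does not return. Then $\mathcal C(C)$ has more than $p$ sets. Every subfamily of $\mathcal C(C)$ is the cheapest cover of its own union, since otherwise an exchange would make $\mathcal C(C)$ cheaper. Hence all its subfamilies of size $p$ lie in $\mathcal H$, and $\eta(\mathcal P)\ge1$ for all $\mathcal P\subseteq\mathcal C(C)$ with $|\mathcal P|\le p$.

Start from $\mathcal P=\emptyset$ and, while possible, add to $\mathcal P$ a set of $\mathcal C(C)\setminus\mathcal S_{\mathcal P}$. Each addition divides $\eta(\mathcal P)$ by more than $\mu$. After $p$ additions we would have $\eta(\mathcal P)<V/\mu^p\le1$, which is impossible. So the process stops earlier, at some $\mathcal P$ that is considered in step 3 and satisfies $\mathcal C(C)\subseteq\mathcal S_{\mathcal P}$. ∎

### 2.3 A greedy algorithm that chooses blocks

We return to arbitrary instances. Let $q\ge2$ and $N\ge2$ be integers with $n\le Ne^q$. Define
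$$\Lambda=q+\lceil\log(1+m/N)\rceil,\qquad\Gamma=\frac{q\log N}\Lambda,\qquad W=\max\bigl\{2,\ \Gamma^{1/3},\ (\Gamma/q)^{1/2}\bigr\}.$$
For a sufficiently small absolute constant $c_3>0$, let $h\ge1$ be the largest integer such that $\omega=2^h$ satisfies at least one of
$$\text{(a)}\quad\omega^3h^5\le c_3\Gamma,\qquad\qquad\text{(b)}\quad\omega^2h^4\le c_3\Gamma/q.$$
If there is no such $h$, then $W=O(1)$. In that case we make $(q-1)k$ ordinary greedy choices for each candidate value $k$ of the optimum, and finish by dynamic programming whenever at most $eN$ elements remain. This is the greedy tradeoff, and it already gives the bound stated below.

Otherwise, set
$$b=\Bigl\lceil\frac N{\omega(\Lambda+h)}\Bigr\rceil$$
and run the following algorithm, called `Blocks`. In it, $X$ always denotes the set of uncovered elements.

- If some subfamily of at most $2b$ sets covers $C$, return a smallest one.
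- For each integer $k$ with $2b<k\le m$, start from the empty solution and do the following:
  1. repeat $\lfloor(q-2)k/b\rfloor$ times, or until $X$ is empty: find by exhaustive search $b$ sets that together cover the most elements of $X$, and add them;
  2. if $qb\ge2hk$, abandon $k$ if $|X|>25N/\omega$, and otherwise cover $X$ optimally by dynamic programming;
  3. if $qb<2hk$, abandon $k$ if $|X|>25N$; otherwise, as long as some set covers more than $25N/k$ elements of $X$, add it; then cover $X$ optimally, with $\nu=25N$, by Proposition 2 if (a) holds and by Proposition 1 if not.
- Return the smallest cover found.

**Proposition 3 (main result).** *For all integers $q,N\ge2$ with $n\le Ne^q$, a $q$-approximation of* MIN SET COVER *can be computed deterministically in time*
$$O^*\Bigl(2^{O(N(\log W)^2/W)}\Bigr).$$

*Proof.* We first prove the ratio. If $\mathrm{opt}\le2b$, the answer is optimal. Otherwise consider the run with $k=\mathrm{opt}$, and put $\rho=b/k<1/2$.

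A uniformly random choice of $b$ sets from an optimal cover covers each element with probability at least $\rho$. So every iteration of step 1 multiplies $|X|$ by at most $1-\rho$. Using $(1-\rho)^{-1}\le2$ and $\ln(1-\rho)\le-\rho-\rho^2/2$, we get after step 1
$$|X|\le2n(1-\rho)^{(q-2)/\rho}\le2ne^{-(q-2)(1+\rho/2)}\le2e^{5/2}Ne^{-q\rho/2}\le25N\,2^{-q\rho/2}.\tag{7}$$
This is always at most $25N$, and it is at most $25N/\omega$ when $qb\ge2hk$. Hence this run is not abandoned. It adds at most $(q-2)k$ sets in step 1, at most $k$ large sets in step 3, and at most $k$ sets in the final exact computation. The total is at most $qk$.

We now show that every run takes time $O^*(2^{O(N/\omega)})$, whatever the value of $k$.

The exhaustive searches range over subfamilies of at most $2b$ sets. If $b=1$, they are polynomial. Otherwise $2b\le4N/(\omega(\Lambda+h))$, and
$$1+\frac m{2b}\le\Bigl(1+\frac mN\Bigr)\omega(\Lambda+h)\le2^{2(\Lambda+h)}.$$
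By (1), there are at most $2^{12N/\omega}$ such subfamilies. Step 2 takes time $O^*(2^{25N/\omega})$.

In step 3 we have $qb<2hk$ and $2b<k$, so $(q+h)b<3hk$. Since $\Lambda\ge q$,
$$\frac Nk<\frac{3hN}{(q+h)b}\le3h\omega\,\frac{\Lambda+h}{q+h}\le3h\omega\,\frac\Lambda q.$$
Once the large sets have been added, all sets of the residual instance therefore have size at most $\Delta=\lfloor75h\omega\Lambda/q\rfloor$.

If (a) holds, then
$$\omega^2h^4\Delta\le75\,\omega^3h^5\Lambda/q\le75c_3\log N,$$
which implies (6) for small $c_3$. If (b) holds, take $\mu=\lceil m/N\rceil$. Then $\log(\omega\Delta\mu)=O(h+\Lambda)=O(h\Lambda)$, so the left-hand side of (2) is $O(\omega^2h^4\Lambda)=O(c_3\log N)$. Hence (2) holds for small $c_3$. In both cases the exact computation takes time $O^*(2^{O(N/\omega)})$.

Finally, $h+1$ violates both (a) and (b), so $\omega(h+1)^2=\Omega(W)$. Either $\omega\ge W$ or $h\le\log W$, and in both cases $\omega=\Omega(W/(\log W)^2)$. ∎

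The term $(\Gamma/q)^{1/2}$ in $W$ is essentially what ordinary greedy steps followed by the methods of [4, 13] give. The term $\Gamma^{1/3}$ is due to the blocks, and the corollaries below use only this term. Since $(\log W)^2/W$ is eventually decreasing, we may replace $W$ by any lower bound that is at least 2.

**Corollary 1.** *Let $q\ge2$ be an integer and $N=\max\{4,\lceil de^{-q}\rceil\}$. A $q$-approximation of* MIN SET COVER *can be computed in time $O^*\bigl(2^{O(N(\log\log N)^2/(\log N)^{1/3})}\bigr)$.*

*Proof.* Here $m/N\le e^q$, so $\Lambda\le4q$ and $\Gamma\ge(\log N)/4$. ∎

**Corollary 2.** *Fix $a\ge1$ and $\varepsilon>0$, and let $m\le n^a$. The following hold, with constants depending only on $a$ and $\varepsilon$.*

1. *For integers $2\le q\le(1-\varepsilon)\ln n$, ratio $q$ is achievable in time $O^*\bigl(2^{O(ne^{-q}(\log q)^2/q^{1/3})}\bigr)$.*
2. *For all sufficiently large $r\le n^{1-\varepsilon}$, ratio $\ln r-\frac13\ln\ln r+2\ln\ln\ln r+O(1)$ is achievable in time $O^*(2^{n/r})$.*

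*Proof.* Take $N=\lceil ne^{-q}\rceil\ge n^\varepsilon$. Then $\Lambda=O(\log n)$ and $\Gamma=\Omega(q)$, which gives item 1.

For item 2, take $q=\lceil\ln r-\frac13\ln\ln r+2\ln\ln\ln r+c\rceil$. For large $r$ we have $\frac12\ln r\le q\le\ln r$, so item 1 applies and its exponent is $O(e^{-c}n/r)$. This is at most $n/r$ for a suitable constant $c$. ∎

**Corollary 3.** *Fix $a\ge1$. On instances with $m\le n^a$,* MIN SET COVER *is approximable in polynomial time within $\ln n-\ln\ln n-(\frac13-o(1))\ln\ln\ln n$.*

*Proof.* For large $n$, take $q=\lceil\ln n-\ln\ln n-\frac13\ln\ln\ln n+2\ln\ln\ln\ln n\rceil$ and
$$N=\lceil ne^{-q}\rceil=\Theta\Bigl(\frac{\ln n\,(\ln\ln n)^{1/3}}{(\ln\ln\ln n)^2}\Bigr).$$
Then $\Lambda=O(q)$ and $\Gamma=\Omega(\ln\ln n)$. The exponent in Proposition 3 is $O(\ln n)$. ∎

## 3 A randomized algorithm for small ratios

For constant $q$, Proposition 3 is no faster in terms of $d$ than the exact algorithm mentioned in Section 1. We now use sampling to get below that bound.

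We need one external result. In a constraint satisfaction problem, the *width* of a constraint is the sum of the logarithms of the domain sizes of its variables. When the constraints take values in a commutative ring, the *partition function* is the sum, over all assignments, of the product of their values.

**Theorem (Gaspers [9, Theorem 27]).** *If the constraint widths are at most $B$ and sum to $L$, the partition function can be computed with $2^{O(L/\sqrt{\log(2+L/B)})}$ operations, apart from reading the input. A ring operation or the evaluation of a constraint counts as one operation.*

**Lemma 3.** *Let $d$ be large, $1\le s\le d^{0.1}$ and $L\ge d^{0.9}$. Consider an instance with $1\le n'\le d$ elements and at most $d$ sets, each of size at most $s$. If $n'\log(eds/n')\le L$, an optimal cover can be found in time $2^{O(L/\sqrt{\log d})}$.*

*Proof.* Let $I$ be the set of incidences, so that $|I|\le ds$. We must select one incidence per element while using as few sets as possible.

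Split the elements into $g=\lceil d^{1/3}\rceil$ blocks, and the sets into $g$ blocks, all of size at most $\lceil d^{2/3}\rceil$. Let $I_{ij}$ be the incidences between element block $i$ and set block $j$. Enumerate the numbers $n_{ij}\le|I_{ij}|$ of selected incidences, with $\sum_jn_{ij}$ equal to the size of element block $i$. Enumerate also a budget $k_j\le d$ for each set block. There are at most $(d+1)^{g^2+g}=2^{O(d^{0.7})}$ choices.

For each choice, create one variable per pair $(i,j)$, ranging over the $n_{ij}$-subsets of $I_{ij}$. A constraint for each element block checks that each of its elements has exactly one selected incidence. A constraint for set block $j$ checks that at most $k_j$ of its sets are used. The optimum is the least $\sum_jk_j$ over the satisfiable choices.

Every constraint has width at most $\lceil d^{2/3}\rceil\max\{s,\log(ds)\}\le d^{0.8}$, so its table can be written down within our time bound. The total width is
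$$2\sum_{i,j}\log\binom{|I_{ij}|}{n_{ij}}\le2\log\binom{|I|}{n'}\le2L.$$
Apply the theorem with $B=d^{0.8}$ over $\mathbb Z/2^{|I|+1}\mathbb Z$, which counts the solutions exactly. The function $x/\sqrt{\log(2+x/B)}$ is increasing and $L/B\ge d^{0.1}$, so the time is as claimed. A cover is recovered as in Proposition 1. ∎

Let $3\le q\le\sqrt{\log d}$ and $N=\lceil de^{3-q}\rceil$. Then $N\le d\le Ne^q$ and $N=d^{1-o(1)}$. Algorithm `Sample` works as follows; again $X$ is the set of uncovered elements.

- If some subfamily of at most $d^{0.9}$ sets covers $C$, return a smallest one.
- For each integer $k$ with $d^{0.9}<k\le m$, put $s=\max\{1,N/k\}$, start from the empty solution, and do the following, stopping as soon as $X$ is empty:
  1. make $(q-3)k$ ordinary greedy choices, and abandon $k$ if $|X|>N$;
  2. as long as some set covers more than $s$ elements of $X$, add it;
  3. if $s>e^q$, draw $\lceil N/\sqrt s\rceil$ independent uniform elements of $X$, and add an optimal cover of them, found by Lemma 3; then abandon $k$ if $|X|>N'$, where $N'=4N\ln s/\sqrt s$;
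  4. cover $X$ optimally by Lemma 3.
- Return the smallest cover found, or $\mathcal S$ if there is none.

**Proposition 4.** *For integers $3\le q\le\sqrt{\log d}$, `Sample` runs in time $2^{O(qde^{-q}/\sqrt{\log d})}$ and returns a $q$-approximation with probability at least $1/2$.*

*Proof.* We may assume that $d$ is large. The initial search takes time $2^{O(d^{0.9}\log d)}$, which is within the bound. In every run, $s\le d^{0.1}$. The function $\varphi(x)=x\log(eds/x)$ increases on $(0,ds]$.

If $s\le e^q$, then step 4 handles at most $N$ elements, and $\varphi(N)=O(qN)$. If $s>e^q$, then $d\le Ns$. Steps 3 and 4 each handle at most $N'\le ds$ elements, and
$$\varphi(N')\le N'\log(es^{5/2})=O\bigl(N(\log s)^2/\sqrt s\bigr)=O(N).$$
So Lemma 3 always applies with $L=\Theta(qN)$, which gives the running time.

Now let $k=\mathrm{opt}>d^{0.9}$. Step 1 leaves at most $ne^{3-q}\le N$ elements, and step 2 adds at most $N/s\le k$ sets. Steps 3 and 4 add at most $k$ sets each. The total is at most $qk$, unless the run is abandoned in step 3.

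In step 3 we have $k=N/s$ and $m/k\le s^2$. The number of subfamilies of at most $k$ sets is thus at most $(em/k)^k\le s^{3k}$. A fixed subfamily that misses more than $N'$ elements of $X$ covers the whole sample with probability at most
$$\exp\Bigl(-\frac{N'}N\cdot\frac N{\sqrt s}\Bigr)=s^{-4k}.$$
By the union bound, as in [2], the run is abandoned with probability at most $s^{-k}\le1/2$. ∎

## 4 Application to MIN DOMINATING SET

A vertex set dominates a graph exactly when the closed neighborhoods of its vertices cover the graph. A graph on $n$ vertices is therefore an instance of MIN SET COVER with $m=n$ and $d=2n$. Corollaries 1 and 3 and Proposition 4 give the following.

**Proposition 5.** *On arbitrary graphs with $n$ vertices,* MIN DOMINATING SET *can be approximated*

1. *within $\lceil\gamma\ln n\rceil$, for fixed $0<\gamma<1$, in deterministic time $2^{O(n^{1-\gamma}(\log\log n)^2/(\log n)^{1/3})}$;*
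2. *within $\ln n-\ln\ln n-(\frac13-o(1))\ln\ln\ln n$ in deterministic polynomial time;*
3. *within any integer $3\le q\le\sqrt{\log n}$, with probability at least $1/2$, in time $2^{O(qne^{-q}/\sqrt{\log n})}$, using the theorem of [9].*
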